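# The Cost of Large Margins for Threshold Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold decision list is a two-layer threshold network, and a single threshold function on the Boolean cube can always be rewritten as a polynomial-size two-layer network whose hidden units have inverse-polynomial margins. We show that no such rewriting exists for lists. There is an explicit threshold decision list on $\{0,1\}^n$, with at most $n$ terms, such that any two-layer network computing it exactly, with hidden-unit margins $\gamma_1,\dots,\gamma_s$, has $\sum_j 1/\gamma_j\ge 2^{\Omega(n^{1/8})}$. The output weights are unrestricted. We deduce exponential lower bounds for equivalent lists and perceptron decision trees with inverse-polynomial margins. For lists with at most $n$ terms whose outputs form $a$ blocks, where $a$ lies between an absolute constant and $n^{1/16}$, the worst-case cost is $n^{\Theta(a)}$.

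The sign-rank method cannot give these results, because a list with $\ell$ terms has sign-rank at most $\ell+1$. We prove instead a trade-off between dimension and precision: a realization of our list by inner products in dimension $d$ with margin $\gamma$ must have $d\log(2/\gamma)\ge 2^{\Omega(n^{1/8})}$, although either factor alone can be made $O(n)$.

**Keywords:** Threshold decision lists, large margins, threshold circuits, sign-rank, perceptron decision trees

## 1. Introduction

Anthony (2004) gave two kinds of generalization bound for threshold decision lists. One depends on the dimension and the number of terms. The other depends on $\sum_j1/\gamma_j^2$, where the $\gamma_j$ are the margins of the hyperplanes, and has versions for multilevel threshold functions and perceptron decision trees. Margins belong to a representation of a classifier, so one may ask whether small margins can always be avoided by choosing another representation, perhaps with more hyperplanes.

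This paper answers the question for exact representation on the Boolean cube. They cannot be avoided, even if the new hyperplanes are combined by an arbitrary weighted vote. In the language of circuit complexity, polynomial-length threshold decision lists are not contained in $\mathsf{THR}\circ\mathsf{MAJ}$.

### 1.1 Outline of the Paper

The rest of this section gives definitions and describes earlier work. Section 2 introduces realizations by inner products. Section 3 proves the main result, Theorem 3, which is the trade-off between dimension and precision. Section 4 applies it to networks, lists and trees, and also to sparse polynomials and communication protocols. Section 5 determines the dependence on the number of blocks, and Section 6 lists some open questions.

### 1.2 Lists, Networks and Margins

All classifiers have domain $\{0,1\}^n$, logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

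A *threshold function* is the indicator of an inequality $\langle w,x\rangle\ge\theta$. It *fires* when the inequality holds. A *threshold decision list* is a sequence of terms $(t_1,c_1),\dots,(t_\ell,c_\ell)$, where each test $t_i$ is a threshold function and $c_i\in\{0,1\}$. Its value is $c_i$ for the first test that fires, and 0 if none does. A *block* is a maximal run of consecutive terms with the same output.

A *multilevel threshold function* is a Boolean function that is constant on each region cut out by some parallel hyperplanes. A *perceptron decision tree* is a binary decision tree whose decision nodes are threshold functions.

A threshold function or multilevel threshold function has *margin* $\gamma\in(0,1]$ if every point of the cube is at distance at least $\gamma$ from each of its hyperplanes. Integer weights of absolute value at most $W$ allow margin $1/(2W\sqrt n)$.

A *two-layer network* is a threshold function, with arbitrary real weights, of hidden units $g_1,\dots,g_s$. We allow the hidden units to be threshold functions or multilevel threshold functions. If their margins are $\gamma_1,\dots,\gamma_s$, the *cost* of the network is

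$$\sum_{j=1}^s\frac1{\gamma_j}.$$

A decision list is a threshold function of its tests, as one sees by using geometrically decreasing weights. So a threshold decision list is a two-layer network.

The class $\mathsf{THR}\circ\mathsf{MAJ}$ consists of the functions computed by polynomial-size networks whose hidden units are threshold functions with polynomially bounded integer weights. Such networks have polynomial cost.

### 1.3 Related Work

Goldmann et al. (1992) showed that large weights in the hidden layer can be removed at polynomial cost when the output weights are small. Chattopadhyay and Mande (2018) showed that this fails when the output weights are large. Their hard function is a decision list of *equality* tests. Lists of linear equations simulate threshold decision lists efficiently (Hansen and Podolskii, 2010), and are exponentially more powerful (Chattopadhyay et al., 2020).

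Lower bounds on the length of threshold decision lists appear in Turán and Vatan (1997). Chattopadhyay et al. (2020) compared these lists, with large and with small weights, to the depth-two circuit classes. They showed that some small-weight networks have no short list. Podolskii and Prior (2025) studied hierarchies defined by the number of blocks. To our knowledge, it has remained open whether every short list lies in $\mathsf{THR}\circ\mathsf{MAJ}$.

The superpolynomial lower bounds for $\mathsf{THR}\circ\mathsf{MAJ}$ that we know for explicit polynomial-time functions are bounds on sign-rank. The method goes back to Forster (2002) and Forster et al. (2001). It underlies the result of Chattopadhyay and Mande, and the recent theorem of Bun and Juvekar (2026) that the class is not closed under intersection. As Section 2 explains, it gives nothing for threshold decision lists.

Buhrman et al. (2007) and Sherstov (2008) found matrices of small sign-rank that need exponentially small margins. We require margins that are *doubly* exponentially small throughout an exponential range of dimensions. Doubly exponential precision is known to be necessary for some planar point configurations (Goodman et al., 1989). Very large weights are also known to be necessary when the features are monomials of bounded degree (Podolskii, 2009). In our setting the features are arbitrary.

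The proof borrows three ideas. The first is Beigel's (1994) argument that a low-degree polynomial for an alternating list must grow from block to block. The second is the selector construction from Sherstov's (2011) pattern matrix method. The third is a determinant argument familiar from online row sampling (Cohen et al., 2016). A related determinant argument for nearly triangular matrices appears in arXiv:2612.14876.

## 2. Dimension and Margin

Split the variables of a Boolean function $f$ into two parts. Then $(-1)^f$ is a matrix, with rows indexed by assignments to the first part and columns by assignments to the second.

**Definition 1** *A realization of a $\pm1$ matrix $F$ in dimension $d$ with margin $\gamma\in(0,1]$ assigns vectors $u(r),v(b)\in\mathbb R^d$ of norm at most 1 to the rows $r$ and columns $b$, so that $F(r,b)\langle u(r),v(b)\rangle\ge\gamma$ for all $r,b$. The sign-rank of $F$ is the least dimension of a realization.*

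Every matrix with at most $2^n$ rows has a realization with $\log(1/\gamma)\le n/2$: take the $u(r)$ to be orthonormal. For lists, the dimension can be made small instead. The following observation is essentially in Hansen and Podolskii (2015).

**Proposition 2** *If $f$ is a threshold decision list with $\ell$ terms, then $(-1)^f$ is the sign of a polynomial with at most $\ell+1$ monomials in the variables $2^{x_1},\dots,2^{x_n}$. In particular, its sign-rank is at most $\ell+1$ for every split of the variables.*

**Proof:** Write the $i$th test as $z_i(x)>0$, where $z_i$ is affine, has integer coefficients and does not vanish on the cube. Put $G_{\ell+1}=1$ and

$$G_i=G_{i+1}+(-1)^{c_i}K_i^{z_i(x)},$$

where $K_i$ is a power of 2 larger than both $\max|G_{i+1}|$ and $1/\min|G_{i+1}|$. The new summand determines the sign when test $i$ fires, and otherwise leaves the sign unchanged. So $G_1$ has sign $(-1)^f$.

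Multiplication by a monomial clears any negative exponents. Every monomial has rank one under every split. ■

## 3. A Trade-off Between Dimension and Precision

We now construct a list for which $d$ and $\log(1/\gamma)$ cannot both be small.

### 3.1 Definition of the List

Fix integers $q,h\ge2$, and set

$$Q=q^h,\qquad N=Q^3,\qquad a=3h,\qquad D=4h,\qquad \beta=16qD^2,$$

$$k=a\beta,\qquad \nu=14k\lceil\log Q\rceil,\qquad m=q^2\nu .$$

Partition $[k]$ into groups $B_1,\dots,B_a$ of size $\beta$.

A *slot* is an element of $[m]\times\{0,1\}$, and a *height* is an element of $\{0,\dots,N-1\}$. A *row* is a sequence $r=(r_1,\dots,r_k)$, where each $r_i=(\sigma_i,\eta_i)$ consists of a slot and a height. Let $R$ be the set of rows. The *density* of $X\subseteq R$ is $|X|/|R|$.

A *column* $b$ specifies a number $b(i,\sigma)\in\{0,\dots,N\}$ for each $i\in[k]$ and each slot $\sigma$. Coordinate $i$ *fires* on $(r,b)$ if $\eta_i\ge b(i,\sigma_i)$. Define

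$$F_{q,h}(r,b)=(-1)^j,$$

where $j$ is the largest index such that some coordinate in $B_j$ fires, and $j=0$ if no coordinate fires.

To obtain a list, write each $\eta_i$ and each $b(i,\sigma)$ in binary, and let a bit $\xi_{i,\sigma}$ indicate that $\sigma_i=\sigma$. For each pair $(i,\sigma)$ use the test

$$\eta_i-b(i,\sigma)+N\xi_{i,\sigma}\ge N .$$

Order the tests by group, from $B_a$ down to $B_1$, and give those in $B_j$ the output $j\bmod 2$. Call this list $f_{q,h}$. It has $a$ blocks and $2mk$ terms, which is fewer than its number of variables. The number of variables is

$$O(mk\log Q)=O(q^4h^8\log^2q). \tag{1}$$

The matrix $F_{q,h}$ is a submatrix of $(-1)^{f_{q,h}}$.

**Theorem 3** *There is an absolute constant $Q_0$ such that, if $q,h\ge2$ and $Q=q^h\ge Q_0$, then every realization of $F_{q,h}$ in dimension $d$ with margin $\gamma$ satisfies*

$$d\,\lceil\log(2/\gamma)\rceil>Q .$$

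Since $q\le\sqrt Q$ and $h\le\log Q$, we have $k=O(Q^{1/2}\log^3Q)$ and $m=O(Q^{3/2}\log^4Q)$. We can therefore choose $Q_0$ so that $Q\ge Q_0$ implies

$$4mN\le Q^5,\qquad k(3+3\log Q)\le Q/4,\qquad Q\ge4\cdot192^2. \tag{2}$$

Given a column $b$, call a row *admissible* if $\eta_i\le b(i,\sigma_i)$ for every $i$. Call it *quiet* if all these inequalities are strict.

The proof compares the sizes of the inner products on these two sets of rows. Bounded precision implies that, with few exceptions, an admissible row has a value not much larger than those of the quiet rows below it. Bounded dimension implies that, with few exceptions, a quiet row has a value far smaller than the largest admissible one. So discarding a few rows roughly halves the largest admissible value. We repeat this until that value falls below the margin.

### 3.2 Three Preliminary Lemmas

The first lemma is the standard construction of an Auerbach basis.

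**Lemma 4** *Every finite family of vectors in $\mathbb R^d$ has a subfamily of at most $d$ vectors such that each member of the family is a linear combination of these with coefficients in $[-1,1]$.*

**Proof:** Choose from the family a basis of its span that has maximum volume, and apply Cramer's rule. ■

**Lemma 5** *There is a linear code $\mathcal C\subseteq\{0,1\}^k$ with $8Q\le|\mathcal C|<16Q$ in which every nonzero word has more than $4qD^2$ ones in each group $B_j$.*

**Proof:** Choose $t$ with $8Q\le2^t<16Q$, and take a random linear map $\mathbb F_2^t\to\mathbb F_2^\beta$. By Hoeffding's inequality, the image of a given nonzero vector has weight at most $\beta/4=4qD^2$ with probability at most $e^{-\beta/8}=e^{-32qh^2}<1/(16Q)$. So for some map every such image has larger weight. Repeat the image in each of the $a$ groups. ■

The next lemma is a form of Beigel's (1994) argument. It uses the following inequality of Ehlich and Zeller and of Rivlin and Cheney (see Nisan and Szegedy, 1994). Suppose that the values of a real polynomial $g$ at $0,1,\dots,s$ lie in an interval of length $\Delta$, and that $|g'|\ge c>0$ somewhere in $[0,s]$. Then

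$$(\deg g)^2\ge \frac{cs}{c+\Delta}. \tag{3}$$

**Lemma 6** *Let $I\subseteq[k]$ contain more than $4qD^2$ elements of each $B_j$. For $z\in\{0,1\}^I$, let $\operatorname{top}(z)$ be the largest $j$ such that $z$ has a one in $B_j$, with $\operatorname{top}(0)=0$. Suppose that $\psi:\{0,1\}^I\to[-1,1]$ satisfies $(-1)^{\operatorname{top}(z)}\psi(z)\ge0$ for all $z$, and that $\psi$ is everywhere within $Q^{-3}$ of a polynomial $P$ of degree at most $D$. Then $\psi(0)\le3Q^{-3}$.*

**Proof:** Put $\varepsilon=Q^{-3}=q^{-a}$ and suppose that $\psi(0)>3\varepsilon$. We find points $z^0,\dots,z^a$, with $z^j$ supported on $B_1\cup\dots\cup B_j$, such that $(-1)^jP(z^j)>2\varepsilon q^j$. Take $z^0=0$.

Given $z^{j-1}$, let $A=(-1)^{j-1}P(z^{j-1})$, so that $A>2\varepsilon$. Let $s=|I\cap B_j|$. Let $g(t)$ be the average of $(-1)^jP$ over the points obtained from $z^{j-1}$ by setting exactly $t$ coordinates of $I\cap B_j$ to one. By symmetrization, $g$ is a polynomial of degree at most $D$.

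We have $g(0)=-A$ and $g(t)\ge-\varepsilon\ge-A/2$ for $t=1,\dots,s$. In particular $g'\ge A/2$ somewhere in $[0,1]$. If $g(t)\le qA$ for all $t=1,\dots,s$, then (3) gives $D^2\ge s/(2q+3)>D^2$, which is impossible. So one of the points averaged has $(-1)^jP>qA$, and we take it as $z^j$.

At the end $|P(z^a)|>2$. This contradicts $|P|\le1+\varepsilon$. ■

### 3.3 Discarding Exceptional Rows

For the rest of Section 3, suppose that Theorem 3 fails for a realization $u,v$. Thus

$$dJ\le Q,\qquad\text{where } J=\lceil\log(2/\gamma)\rceil .$$

We describe two ways of discarding rows. Neither refers to any column.

For rows $r,\tilde r$ and a word $w\in\mathcal C$, let $r*_w\tilde r$ be the row whose $i$th coordinate is $r_i$ if $w_i=0$, and $\tilde r_i$ if $w_i=1$.

**Lemma 7** *Every $X\subseteq R$ has a subset $X'$, with $X\setminus X'$ of density at most $d/(4Q)$, that has the following property. For each $r\in X'$ there is a set $A_r\subseteq R$ of density at least $1/2$ such that, for all $\tilde r\in A_r$ and all $v\in\mathbb R^d$,*

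$$|\langle u(r),v\rangle|\le\sum_{w\in\mathcal C\setminus\{0\}}\mathbf 1_X(r*_w\tilde r)\,|\langle u(r*_w\tilde r),v\rangle| . \tag{4}$$

**Proof:** Choose $r,\tilde r$ independently and uniformly from $R$, and write $r^w=r*_w\tilde r$. Let $E_w$ be the event that $r^w\in X$ and that $u(r^w)$ is not a combination, with coefficients in $[-1,1]$, of the vectors $u(r^{w'})$ with $w'\in\mathcal C\setminus\{w\}$ and $r^{w'}\in X$. By Lemma 4, at most $d$ of these events occur at once.

Exchanging $r_i$ and $\tilde r_i$ wherever $w_i=1$ preserves the distribution and replaces each $r^{w'}$ by $r^{w'\oplus w}$. As $\mathcal C$ is linear, all the events have the same probability. Hence $\Pr(E_0)\le d/|\mathcal C|\le d/(8Q)$.

For $r\in X$, let $A_r$ be the set of $\tilde r$ for which $E_0$ does not occur. Then (4) holds on $A_r$. Let $X'$ consist of those $r\in X$ for which $A_r$ has density at least $1/2$. Markov's inequality gives the bound on the density of $X\setminus X'$. ■

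Write $r'\prec r$ if $r'$ is obtained from $r$ by subtracting the same positive integer from all the heights, leaving the slots unchanged.

**Lemma 8** *Every $X'\subseteq R$ has a subset $X''$, with $X'\setminus X''$ of density at most $kdJ(3+3\log Q)/N$, such that for all $r\in X''$ and all $v$ of norm at most 1,*

$$\langle u(r),v\rangle^2\le\frac{\gamma^2}4+\sum_{r'\in X',\ r'\prec r}\langle u(r'),v\rangle^2 . \tag{5}$$

**Proof:** The order $\prec$ partitions $R$ into chains of length at most $N$. The lowest row of a chain has some height equal to zero, so there are at most $k|R|/N$ chains.

Fix a chain, and let $u_1,u_2,\dots$ be the vectors of its members in $X'$, in increasing order. With $\mathrm{Id}$ the $d\times d$ identity matrix, put

$$G_j=\frac{\gamma^2}4\mathrm{Id}+\sum_{i\le j}u_iu_i^{\mathsf T}.$$

Discard the $j$th member if $u_j^{\mathsf T}G_{j-1}^{-1}u_j>1$. For any other member, the Cauchy–Schwarz inequality gives $\langle u_j,v\rangle^2\le v^{\mathsf T}G_{j-1}v$, and (5) follows.

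We have $\det G_j=(1+u_j^{\mathsf T}G_{j-1}^{-1}u_j)\det G_{j-1}$. So the determinant never decreases, and it at least doubles at each discarded member. It starts at $(\gamma^2/4)^d$ and never exceeds $(\gamma^2/4+N)^d$. The number discarded from the chain is therefore at most

$$d\log(1+4N/\gamma^2)\le d(1+\log N+2J)\le dJ(3+3\log Q).\qquad■$$

Starting from $X_0=R$, apply Lemma 7 to $X_j$ to obtain $X_j'$ and sets $A_{j,r}$. Then apply Lemma 8 to $X_j'$ to obtain $X_{j+1}$. After $J$ rounds, the density discarded is at most

$$\frac{dJ}{4Q}+\frac{kdJ^2(3+3\log Q)}{Q^3}\le\frac12,$$

by (2) and the inequality $dJ^2\le Q^2$. Thus $X_J$ has density at least $1/2$.

### 3.4 Choosing a Column

Choose a uniform height $H(i,\sigma)$ for each $i\in[k]$ and each slot $\sigma$. Choose a uniform bit $y(i,t)$ for each $i\in[k]$ and $t\in[m]$. All choices are independent. Define a column by

$$b(i,(t,e))=\begin{cases}N&\text{if }e=y(i,t),\\ H(i,(t,e))&\text{otherwise.}\end{cases}$$

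For $p\in[m]^k$ and $e\in\{0,1\}^k$, let $T(p,e)$ be the row whose $i$th coordinate has slot $(p_i,e_i)$ and height $H(i,(p_i,e_i))$. This row depends on $H$ but not on $y$.

Write $y_p=(y(i,p_i))_{i\in[k]}$. For every $z\in\{0,1\}^k$, the row $T(p,y_p\oplus z)$ is admissible for $b$, and its $i$th coordinate fires exactly when $z_i=1$.

Below, $\mathbb E_p$ denotes a uniform average over $p$. For a function $\Lambda$ on a Boolean cube, $\Lambda^{>D}$ is the part of its Fourier expansion of degree greater than $D$.

**Lemma 9** *Each of the following statements fails with probability at most $Q^{-7k}$.*

1. *For a fixed set $A\subseteq R$ of density at least $1/2$, we have $T(p,y_p)\in A$ for at least a quarter of all $p\in[m]^k$.*

2. *Fix $I\subseteq[k]$ and $z^*\in\{0,1\}^I$. Let $\lambda:[m]^I\times\{0,1\}^I\to[-1,1]$ be a function that may depend on $H$ but not on $y$. Then the function $\Lambda(z)=\mathbb E_p\,\lambda(p,y_p\oplus z)$ satisfies $|\Lambda^{>D}(z^*)|\le Q^{-4}$.*

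**Proof:** For the first part, let $Z_p$ be the indicator of $T(p,y_p)\in A$ minus its expectation. When $p$ is also uniform, $T(p,y_p)$ is a uniform row. So the fraction in question equals the density of $A$ plus $Z=\mathbb E_pZ_p$.

Identify $[m]$ with $\mathbb Z_m$, and partition $[m]^k$ into cosets of the subgroup generated by $(1,\dots,1)$. The $m$ variables $Z_p$ in a coset involve disjoint entries of $H$ and $y$, so they are independent. By Hoeffding's lemma, their average has moment generating function at most $\exp(\theta^2/(8m))$. By convexity the same bound holds for $Z$. Hence

$$\Pr(Z<-1/4)\le e^{-m/8}\le2^{-\nu/2}\le Q^{-7k}.$$

For the second part, fix $H$. Write $\lambda(p,e)=\sum_{S\subseteq I}\hat\lambda_p(S)\chi_S(e)$, where $\chi_S(e)=(-1)^{\sum_{i\in S}e_i}$. As a function of $y$, the quantity $\Lambda^{>D}(z^*)$ is

$$\varphi(y)=\sum_{|S|>D}\ \sum_{p_S\in[m]^S}\chi_S(z^*)\,m^{-|S|}\,\mathbb E\big[\hat\lambda_p(S)\mid p_S\big]\prod_{i\in S}(-1)^{y(i,p_i)} .$$

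Distinct pairs $(S,p_S)$ give distinct characters of $y$. The squares of the coefficients belonging to a given $S$ sum to at most $m^{-|S|}\mathbb E_p\hat\lambda_p(S)^2$.

The hypercontractive inequality (see O'Donnell, 2014, Chapter 9) states that $\|\varphi\|_\nu^2\le\sum_U(\nu-1)^{|U|}\hat\varphi(U)^2$ for $\nu\ge2$. Since $\sum_S\hat\lambda_p(S)^2\le1$ for every $p$, we obtain

$$\|\varphi\|_\nu^2\le\sum_{|S|>D}(\nu/m)^{|S|}\,\mathbb E_p\hat\lambda_p(S)^2\le q^{-2(D+1)} .$$

Now $q^{-D}=Q^{-4}$, so Markov's inequality gives $\Pr(|\varphi|>Q^{-4})\le q^{-\nu}\le Q^{-7k}$. ■

We apply the second part to the following functions. Fix a round $j<J$, a row $r\in R$ and a nonzero word $w\in\mathcal C$ with support $I$. The row $r*_wT(p,e)$ depends only on the coordinates of $p$ and $e$ in $I$. Apply Lemma 4 to the vectors of those rows of this form that lie in $X_j$. We obtain rows $\rho_1,\dots,\rho_{d'}\in X_j$ of the same form, with $d'\le d$, and functions $\lambda_1,\dots,\lambda_{d'}$ with values in $[-1,1]$, such that

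$$\mathbf 1_{X_j}\big(r*_wT(p,e)\big)\;u\big(r*_wT(p,e)\big)=\sum_{t=1}^{d'}\lambda_t(p,e)\,u(\rho_t). \tag{6}$$

These choices are made from $H$ alone, without reference to $y$.

We require part 2 of Lemma 9 for every $j,r,w,t$ and $z^*$. We require part 1 for every set $A_{j,r}$ and for $X_J$. Since $|R|=(2mN)^k$, the number of requirements is at most

$$16Q^3\,2^k|R|+Q|R|+1\le18Q^{3+5k}<Q^{7k}.$$

So some choice of $H$ and $y$ meets them all. Fix this choice and its column $b$.

### 3.5 Proof of Theorem 3

Write $L(r)=\langle u(r),v(b)\rangle$. Let $M_j$ be the maximum of $|L(r)|$ over the admissible rows in $X_j$. By our choice of column, $X_J$ contains a row $T(p,y_p)$, and this row is admissible. Hence

$$1\ge M_0\ge M_1\ge\dots\ge M_J\ge\gamma. \tag{7}$$

Fix $j<J$. We first show that

$$|L(r)|\le192\,Q^{-2}M_j\qquad\text{for every quiet row }r\in X_j'. \tag{8}$$

Let $r$ be such a row, and let $w\in\mathcal C$ be nonzero, with support $I$. For $z\in\{0,1\}^I$ define

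$$\psi_w(z)=\frac1{M_j}\,\mathbb E_p\Big[(\mathbf 1_{X_j}L)\big(r*_wT(p,y_p\oplus z)\big)\Big].$$

Since $r$ is quiet, every row of the form $r*_wT(p,e)$ is admissible. Thus $|\psi_w|\le1$, and the rows in (6) satisfy $|L(\rho_t)|\le M_j$. The coordinates that fire in $r*_wT(p,y_p\oplus z)$ are exactly those $i\in I$ with $z_i=1$. Therefore $(-1)^{\operatorname{top}(z)}\psi_w(z)\ge0$.

By (6),

$$\psi_w(z)=\sum_{t=1}^{d'}\frac{L(\rho_t)}{M_j}\;\mathbb E_p\,\lambda_t(p,y_p\oplus z).$$

Our choice of column gives $|\psi_w^{>D}|\le dQ^{-4}\le Q^{-3}$ everywhere. So Lemma 6 applies, and $\psi_w(0)\le3Q^{-3}$.

The rows averaged in $\psi_w(0)$ are all quiet, so $L$ is positive on them. It follows that

$$\mathbb E_p\Big[(\mathbf 1_{X_j}|L|)\big(r*_wT(p,y_p)\big)\Big]\le3Q^{-3}M_j .$$

For at least a quarter of all $p$, inequality (4) holds with $X=X_j$ and $\tilde r=T(p,y_p)$. Its right-hand side is nonnegative for the other $p$. Averaging over $p$ gives

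$$\tfrac14|L(r)|\le16Q\cdot3Q^{-3}M_j,$$

which is (8).

Now let $r\in X_{j+1}$ be admissible. There are fewer than $N$ rows $r'\prec r$, and all of them are quiet. By (5), (8) and (2),

$$M_{j+1}^2\le\frac{\gamma^2}4+Q^3\cdot192^2Q^{-4}M_j^2\le\frac{\gamma^2}4+\frac{M_j^2}4 .$$

Iterating this inequality, we find

$$M_J^2\le\frac{\gamma^2}3+4^{-J}\le\frac{\gamma^2}3+\frac{\gamma^2}4<\gamma^2 .$$

This contradicts (7). ■

## 4. Lower Bounds for Large-Margin Classifiers

### 4.1 Features of Bounded Precision

In applications we control the precision of the row vectors only. That is enough.

**Theorem 10** *Let $q,h\ge2$ and $Q=q^h\ge Q_0$. Assign to each row $r$ a vector $\phi(r)\in\mathbb Z^d$ with entries of absolute value at most $2^B$, where $B\ge0$. Suppose that for each column $b$ there is a real vector $v$ with $F_{q,h}(r,b)\langle\phi(r),v\rangle>0$ for all $r$. Then*

$$2d^2\big(B+\log(2d)\big)>Q .$$

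*In particular, if the entries are 0 and 1, then $d>(Q/2)^{1/3}$.*

**Proof:** For each $b$, the finite system $F_{q,h}(r,b)\langle\phi(r),v\rangle\ge1$ is feasible. It therefore has a solution obtained by solving a nonsingular square subsystem with equality and setting the other coordinates to zero. By Cramer's rule, the entries of this solution have absolute value at most $d!\,2^{Bd}$.

Scaling gives a realization with $1/\gamma\le d\,2^B\cdot d!\,2^{Bd}$. Thus

$$\lceil\log(2/\gamma)\rceil\le2+(d+1)(B+\log d)\le2d\big(B+\log(2d)\big),$$

and Theorem 3 applies. For the last statement, take $B=0$ and use $\log(2d)\le d$. ■

### 4.2 Bounds for Networks and Lists

Regard $f_{q,h}$ as a function of $n$ variables, adding dummy column variables if necessary. For a Boolean function $g$ of the same variables, let $\operatorname{rows}(g)$ be the number of distinct rows in its matrix.

**Lemma 11** *Let $q,h\ge2$ and $Q=q^h\ge Q_0$.*

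1. *If $f_{q,h}$ is a threshold function of Boolean functions $g_1,\dots,g_s$, then $1+\sum_j\operatorname{rows}(g_j)>(Q/2)^{1/3}$.*

2. *If $g$ is a threshold function or multilevel threshold function with margin $\gamma$, then $\operatorname{rows}(g)\le3\sqrt n/\gamma$.*

**Proof:** For the first part, take as features the constant 1 and, for each $j$, the indicators of the classes of identical rows of $g_j$. Once the column is fixed, every $g_j$ is a linear combination of these features. Move the output threshold slightly so that it is never attained, and apply Theorem 10.

For the second part, normalize the weight vector to length 1. The contribution of the row variables to the weighted sum lies in $[-\sqrt n,\sqrt n]$. Cover this range by at most $2\sqrt n/\gamma+1$ intervals of length $\gamma$. Two rows whose contributions lie in the same interval are identical, because the sums at points on opposite sides of a hyperplane differ by at least $2\gamma$. ■

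It follows that every two-layer network computing $f_{q,h}$ has cost at least

$$\frac{(Q/2)^{1/3}-1}{3\sqrt n}. \tag{9}$$

Let $f_n$ be the list $f_{2,h}$, with $h$ as large as $n$ variables permit. By (1), $\log Q=h=\Omega(n^{1/8})$. We have proved the following.

**Theorem 12** *There is a constant $c>0$ such that, for all sufficiently large $n$, the threshold decision list $f_n$ has at most $n$ terms, and every two-layer network that computes it on $\{0,1\}^n$ with hidden-unit margins $\gamma_1,\dots,\gamma_s$ satisfies*

$$\sum_{j=1}^s\frac1{\gamma_j}\ge2^{cn^{1/8}} .$$

*In particular, this holds for every threshold decision list equivalent to $f_n$, and the family $(f_n)$ is not in $\mathsf{THR}\circ\mathsf{MAJ}$.*

### 4.3 Bounds for Perceptron Decision Trees

**Theorem 13** *There is a constant $c>0$ such that, for all sufficiently large $n$, if a perceptron decision tree computes $f_n$ on $\{0,1\}^n$ with $s$ decision nodes, each of margin at least $\gamma$, then*

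$$\log(s+1)\,\log(n/\gamma)\ge cn^{1/8}.$$

**Proof:** We convert the tree to a list of short conjunctions, following Blum (1992). At each decision node, call the edge to the child with fewer leaves *light*, breaking ties arbitrarily. Associate with each leaf the conjunction of the conditions on the light edges of its path. There are at most $\log(s+1)$ of these.

Order the leaves by a depth-first search that takes light edges first. The leaf reached by an input is the first whose conjunction holds, since any earlier leaf branches off the input's path along a light edge that the input does not take.

Thus $f_n$ is a decision list of $s+1$ conjunctions, and hence a threshold function of them. Each conjunction has at most $(3\sqrt n/\gamma)^{\log(s+1)}$ distinct rows. Apply the first part of Lemma 11 and take logarithms. ■

With inverse-polynomial margins, a tree therefore needs $2^{\Omega(n^{1/8}/\log n)}$ nodes. When margins are measured on the whole cube, the quantity $\sum_j1/\gamma_j^2$ of Anthony (2004) is $2^{\Omega(n^{1/8})}$ for every list computing $f_n$, and $2^{\Omega(n^{1/16})}$ for every tree.

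### 4.4 Comparison with Related Results

Together with the lower bound of Chattopadhyay et al. (2020), Theorem 12 shows that polynomial-length threshold decision lists and $\mathsf{THR}\circ\mathsf{MAJ}$ are incomparable. It also separates lists with arbitrary weights from lists with polynomial weights by an exponential gap.

Chattopadhyay and Mande (2018) obtain a larger exponent for the more powerful lists of equalities, by showing that their function has large sign-rank. The function $f_n$ has sign-rank at most $n+1$ under every split of its variables. So small sign-rank under all splits does not imply membership of $\mathsf{THR}\circ\mathsf{MAJ}$.

There are two further consequences. Hansen and Podolskii (2015) proved that $\mathsf{THR}\circ\mathsf{MAJ}$ consists of the functions sign-represented over $\{1,2\}^n$ with polynomially many monomials and polynomial degree. The first part of the next result shows that the degree condition cannot be dropped. The second part concerns unbounded-error protocols, in which two players with private coins must be correct with probability greater than $1/2$ on every input.

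**Corollary 14** *The following hold for the functions $f_n$.*

1. *Over $\{1,2\}^n$, the function $f_n$ is sign-represented by a polynomial with at most $n+1$ monomials. Any sign-representation with $s$ monomials and degree $\Delta$ has $s+\Delta\ge2^{\Omega(n^{1/8})}$.*

2. *With the row and column variables held by different players, $f_n$ has an unbounded-error protocol that communicates $O(\log n)$ bits. Any unbounded-error protocol that communicates $o(n^{1/8})$ bits needs $2^{\Omega(n^{1/8})}$ fair coin tosses in the worst case.*

**Proof:** The upper bounds follow from Proposition 2 and the theorem of Paturi and Simon (1986) that unbounded-error communication complexity is the logarithm of sign-rank, up to an additive constant.

For the first lower bound, use the row factors of the monomials as features. Theorem 10 applies with $d=s$ and $B=\Delta$.

For the second, suppose that at most $t$ bits are sent and that the row player tosses at most $B$ coins. The acceptance probability has the form $\sum_\tau\alpha_\tau(r)\alpha'_\tau(b)$, with one summand for each of at most $2^t$ transcripts. Each $\alpha_\tau(r)\in[0,1]$ is a multiple of $2^{-B}$. Apply Theorem 10 to the features $2^B\alpha_\tau(r)$ and the constant 1. This gives $2^{2t+3}(B+t+2)>Q$. ■

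## 5. Bounds in Terms of the Number of Blocks

The parameter $q$ allows us to determine how the cost depends on the number of blocks. The upper bound uses the modular method of Goldmann et al. (1992) and Hofmeister (1996).

**Theorem 15** *There are positive constants $a_0,c,C$ such that the following hold for all sufficiently large $n$ and all integers $a$ with $a_0\le a\le n^{1/16}$.*

1. *Every threshold decision list on $\{0,1\}^n$ with at most $n$ terms and at most $a$ blocks is computed by a two-layer network of cost at most $n^{Ca}$.*

2. *For some such list, every two-layer network computing it has cost at least $n^{ca}$.*

**Proof:** For the second part, take $f_{q,h}$ with $q=\lfloor n^{1/10}\rfloor$ and $h=\lfloor a/3\rfloor$. By (1), it uses $O(n^{9/10}\log^2n)$ variables. Since $Q=n^{\Omega(a)}$, the bound (9) gives the result when $a_0$ is large enough.

For the first part, write a test as $z(x)=w_0+\sum_iw_ix_i\ge0$, with integer coefficients of absolute value $2^{O(n\log n)}$ (Muroga, 1971). Let $z_j$ be the affine function with coefficients $\lfloor w_i/2^j\rfloor$. On the cube,

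$$z/2^j-(n+1)<z_j\le z/2^j .$$

If $z<0$, then every $z_j$ is negative. If $z\ge0$, the least $j\ge0$ with $z/2^j\le2n+2$ has $0\le z_j\le2n+2$. So for a suitable integer $\kappa=O(n\log n)$, the test fires exactly when $z_j=e$ for some $j\in\{0,\dots,\kappa\}$ and $e\in\{0,\dots,2n+2\}$. We may also assume that $|z_j-e|<2^\kappa$ always.

Let $U=(\kappa+1)(2n+3)$, $K=4nU$ and $P=4nK^aU\kappa$. Define

$$G(x)=\frac1P\sum_{j,e}\ \sum_{\pi}\mathbf 1\big[z_j(x)\equiv e \pmod\pi\big],$$

where $\pi$ ranges over the first $P$ primes. Then $0\le G\le U$, and $G\ge1$ if the test fires. If it does not fire, then $G\le U\kappa/P$, because each $z_j-e$ is nonzero and has at most $\kappa$ prime divisors.

Number the blocks from the end of the list, starting at 1. Let $j(i)$ be the block of term $i$, and let $G_i$ be the function just constructed for its test. Consider

$$1+\sum_i(-1)^{c_i}K^{j(i)}G_i(x).$$

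The tests that do not fire contribute at most $1/4$ in total, so the expression is positive if none fires. Otherwise, let $j$ be the highest block containing a test that fires. The firing tests in this block contribute at least $K^j$ in absolute value, with the correct sign. Everything else contributes at most $nUK^{j-1}+5/4<K^j$. Hence the sign of the expression gives the value of the list.

After its coefficients are reduced modulo $\pi$, each congruence is a disjoint union of at most $n+1$ linear equations with weights less than $\pi$. The indicator of each nonconstant equation is the difference of two threshold functions of margin at least $1/(2\pi\sqrt n)$. Since $\pi\le P^2=n^{O(a)}$, the total cost is $n^{O(a)}$. ■

## 6. Conclusions and Further Work

We have shown that small margins can be essential to a short threshold decision list. In the range of Theorem 15, the worst-case cost of replacing them by large ones is $n^{\Theta(a)}$ for a list with $a$ blocks. With no restriction on the blocks it can be $2^{\Omega(n^{1/8})}$. The lower bounds come from a trade-off between dimension and precision that applies even though the sign-rank is small.

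Several questions remain. The exponent $1/8$ is unlikely to be the best possible. Our results concern exact computation on the cube. They do not rule out a large-margin classifier that agrees with the list on most of a given distribution, so they do not show that margin-based generalization bounds are weak on random samples.

Finally, the proof uses bounded precision to limit the number of scales, and then removes the scales one at a time. General depth-two threshold circuits of polynomial size also have output weights of polynomial bit length. However, their hidden units can have exponentially many distinct rows, so Lemma 11 gives no useful bound for them. It would be interesting to know whether some other property of those units could take the place of low dimension.
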